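# A direct proof of Durea's stability theorem for approximate solutions of vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Durea's theorem on cluster points of approximate solutions of perturbed set-valued vector equilibrium problems in normed spaces. It uses three of his hypotheses: Painlevé–Kuratowski convergence of the feasible sets, lower convergence of the graphs, and a Lipschitz-type condition on the perturbed maps. His growth and range conditions are not needed, and weak solutions pass to the limit with no loss in the tolerance. We also show that, under the standing assumption that the perturbed maps contain zero on the diagonal, the growth condition forces the feasible set to be a single point.

*Keywords:* Vector equilibrium problems; Approximate solutions; Set convergence; Stability

## 1. Introduction

When the data of an equilibrium problem are approximated, one wants limits of approximate solutions to remain approximate solutions. For vector problems with set-valued maps, this is the content of the main stability theorem of Durea [5, Theorem 4.2], recalled in Section 2. Let $a_n\to a$ be approximate solutions for the maps $F_n$ and feasible sets $A_n$, and let $F,A$ be the limit data. The proof in [5] has three parts:

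1. The inclusion $F(a,A)\subset\liminf F_n(a_n,A_n)$ is derived from a Lipschitz-type condition.
2. The inclusion $\limsup F_n(a_n,A_n)\subset F(a,A)$ is derived from a growth condition and a range condition.
3. A separately proved stability result for approximate minima [5, Proposition 3.1(i)] is applied to these image sets.

Our proof rests on the observation that all the sets $F_n(a_n,A_n)$ lie in one fixed closed set, and that it suffices to place $F(a,A)$ in the same set. One chain of inclusions does this. Part 2 disappears together with its two hypotheses, and the result used in part 3 becomes a special case of the theorem. Removing the growth condition matters, because in the setting of [5] it can hold only when $A$ is a singleton.

The ingredients are known. Our use of the Lipschitz-type condition is adapted from part 1 of Durea's proof. Bagh and Wets [2] study the general role of equi-semicontinuity in relating graphical convergence to pointwise and continuous convergence. Approximating a test point and passing to the limit in a closed set is a classical device, familiar from Berge's maximum theorem [3] and used for weak minima in [5, Theorem 3.1]; see [4] for sequential versions of Berge's theorem. Later results on upper convergence of solution sets include [6], for set-valued weak vector variational inequalities, and [1], for vector quasi-equilibrium problems. The only earlier proof of Durea's theorem itself that we know is the one in [5].

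Section 2 contains the definitions and the original statement. Section 3 gives the proof and examines the hypotheses. Section 4 treats single-valued maps, approximate minima and, lastly, linear operators.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real normed spaces and $U_Y$ is the closed unit ball of $Y$. We fix a closed convex pointed cone $Q\subset Y$ with nonempty interior and a point $k^0\in\operatorname{int}Q$. The set $Q+\operatorname{int}Q$ is open and contained in $Q$, so

$$
tk^0+Q\subset\operatorname{int}Q\qquad\text{for all }t>0. \tag{1}
$$

For nonempty sets $S_n$ in a normed space, $\liminf S_n$ consists of the limits of sequences $s_n\in S_n$, and $\limsup S_n$ consists of the cluster points of such sequences. We write $S_n\xrightarrow{P-K}S$ when $\limsup S_n\subset S\subset\liminf S_n$.

As in [5], $A$ and $A_n$ are nonempty closed subsets of $X$, and $F,F_n:X\times X\rightrightarrows Y$ are maps with nonempty values such that

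$$
0\in F(a,a)\quad\text{and}\quad 0\in F_n(a,a)\qquad\text{for all }a\in A,\ n\in\mathbb N. \tag{2}
$$

We put $F(a,A)=\bigcup_{u\in A}F(a,u)$ and $\operatorname{Gr}F=\{(z,y)\mid z\in X\times X,\ y\in F(z)\}$.

**Definition 2.1.** (See [5, Section 4].) Let $\delta\ge0$, and let $a\in A$ satisfy $0\in F(a,A)$.

(a) The point $a$ is a $(\delta,k^0)$ solution of $\mathrm{WVEP}(F,A,Q)$ if $F(a,A)\cap(-\delta k^0-\operatorname{int}Q)=\emptyset$.

(b) The point $a$ is a $(\delta,k^0)$ solution of $\mathrm{VEP}(F,A,Q)$ if $F(a,A)\cap(-\delta k^0-Q)=\emptyset$.

The same definitions apply to $F_n$ and $A_n$. For $\delta=0$, item (a) describes the exact solutions of the weak problem.

We keep the labels of [5] for the Lipschitz-type condition and the growth condition.

**(A2)** For each $(z,y)\in\operatorname{Gr}F$ there is a neighborhood $V$ of $y$ with the following property. Whenever $z_n'\to z$ and $z_n''\to z$, there are nonnegative numbers $r_n\to0$ such that

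$$
F_n(z_n')\cap V\subset F_n(z_n'')+r_nU_Y\qquad\text{for all large }n.
$$

**(A3)** There is $\alpha>0$ such that, for all large $n$,

$$
\|y-y'\|\ge\alpha\|z-z'\|\qquad\text{for all }(z,y),(z',y')\in\operatorname{Gr}F_n.
$$

In [5], the null sequence in (A2) has the form $r_n=l_n\|z_n'-z_n''\|$, and the starting index does not depend on the two sequences. That formulation implies the one above.

Durea's theorem assumes that $0<\delta<\varepsilon$, that $A_n\xrightarrow{P-K}A$, that $\operatorname{Gr}F\subset\liminf\operatorname{Gr}F_n$, that (A2) and (A3) hold, and that

$$
\limsup F_n(A\times A)\subset F(X\times X). \tag{3}
$$

It concludes that cluster points of $(\delta,k^0)$ solutions $a_n$ of $\mathrm{WVEP}(F_n,A_n,Q)$ are $(\varepsilon,k^0)$ solutions of $\mathrm{VEP}(F,A,Q)$.

## 3. Convergence of approximate solutions

The following statement contains Durea's theorem.

**Theorem 3.1.** *Assume that $A_n\xrightarrow{P-K}A$, that $\operatorname{Gr}F\subset\liminf\operatorname{Gr}F_n$, and that (A2) holds. Let $\delta\ge0$ and, for each $n$, let $a_n$ be a $(\delta,k^0)$ solution of $\mathrm{WVEP}(F_n,A_n,Q)$. Then each cluster point $a$ of $(a_n)$ is*

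*(i) a $(\delta,k^0)$ solution of $\mathrm{WVEP}(F,A,Q)$;*

*(ii) an $(\varepsilon,k^0)$ solution of $\mathrm{VEP}(F,A,Q)$ for every $\varepsilon>\delta$.*

**Proof.** We have $a\in\limsup A_n\subset A$, so $0\in F(a,A)$ by (2). The set

$$
C=Y\setminus(-\delta k^0-\operatorname{int}Q)
$$

is closed and contains every $F_n(a_n,A_n)$. Put $b_n=a_n$ along a subsequence converging to $a$, and $b_n=a$ at the other indices.

Let $u\in A$ and $y\in F(a,u)$. Choose $u_n\in A_n$ with $u_n\to u$, and $(z_n,y_n)\in\operatorname{Gr}F_n$ with $z_n\to(a,u)$ and $y_n\to y$. Apply (A2) at $((a,u),y)$ to the sequences $z_n$ and $(b_n,u_n)$. For all large $n$ in the subsequence,

$$
y_n\in F_n(z_n)\cap V\subset F_n(a_n,u_n)+r_nU_Y\subset C+r_nU_Y.
$$

Since $y_n\to y$, $r_n\to0$ and $C$ is closed, $y\in C$. This proves (i). By (1), $-\varepsilon k^0-Q\subset-\delta k^0-\operatorname{int}Q$, so (ii) follows. $\square$

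In the proof printed in [5], the approximating points of the graph are taken with first coordinate $a_n$, which the graph inclusion alone does not provide. No such choice is needed above, because (A2) moves both coordinates of $z_n$ at once.

The rest of this section concerns the hypotheses. We first show how restrictive the discarded growth condition is.

**Proposition 3.1.** *If (2) and (A3) hold, then $A$ is a singleton.*

**Proof.** For $a,b\in A$, both $((a,a),0)$ and $((b,b),0)$ lie in every $\operatorname{Gr}F_n$. Hence (A3) gives $0\ge\alpha\|(a-b,a-b)\|$, so $a=b$. $\square$

The conclusion is the same if $0\in F_n(a,a)$ is required for $a\in A_n$ instead. In that case the sets $A_n$ are eventually singletons, and so is $A\subset\liminf A_n$.

Proposition 3.1 does not offer a way to prove the original theorem without (A2). Take $X=\mathbb R$, $Y=\mathbb R^3$, $Q=\mathbb R^3_+$, $k^0=(1,1,1)$ and $A_n=A=\{0\}$. For $z\in\mathbb R^2$, set

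$$
F(z)=\{(z,0),\ (z,0)-k^0\},\qquad
F_n(z)=\begin{cases}F(z),&z\ne0,\\ \{0\},&z=0.\end{cases}
$$

The graph inclusion and (3) hold. So does (A3), since the linear map $y\mapsto(y_1-y_3,\,y_2-y_3)$ sends every point of $F_n(z)$ to $z$. The point $0$ is a $(\delta,k^0)$ solution of each perturbed weak problem for every $\delta\ge0$. However, $-k^0\in F(0,A)$, so (ii) fails whenever $\delta<\varepsilon\le1$.

None of the three convergence inclusions in Theorem 3.1 can be omitted either. Take $X=Y=\mathbb R$, $Q=\mathbb R_+$, $k^0=1$, $\delta=1/4$, $\varepsilon=1/2$ and $a_n=1$. In each row below, only the indicated hypothesis fails, and both conclusions are false.

| Failing hypothesis | $A_n$ | $A$ | $F_n(x,u)$ | $F(x,u)$ | Obstruction |
|---|---|---|---|---|---|
| $\limsup A_n\subset A$ | $\{0,1\}$ | $\{0\}$ | $\{0\}$ | $\{0\}$ | $1\notin A$ |
| $A\subset\liminf A_n$ | $\{1\}$ | $\{0,1\}$ | $\{u-x\}$ | $\{u-x\}$ | $-1\in F(1,A)$ |
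| $\operatorname{Gr}F\subset\liminf\operatorname{Gr}F_n$ | $\{0,1\}$ | $\{0,1\}$ | $\{0\}$ | $\{u-x\}$ | $-1\in F(1,A)$ |

In the same scalar setting, the data $A_n=A=[0,\delta]$, $F_n(x,u)=F(x,u)=\{u-x\}$ and $a_n=\delta$ show that (ii) can fail for $\varepsilon=\delta$.

## 4. Applications to single-valued problems

The standing assumptions of Section 2 remain in force.

**Corollary 4.1.** *Let $F_n$ and $F$ be single-valued, with $F_n(z_n)\to F(z)$ whenever $z_n\to z$, and let $A_n\xrightarrow{P-K}A$. If $\delta\ge0$ and each $a_n$ is a $(\delta,k^0)$ solution of $\mathrm{WVEP}(F_n,A_n,Q)$, then every cluster point of $(a_n)$ satisfies (i) and (ii) of Theorem 3.1.*

**Proof.** Pointwise convergence gives the graph inclusion. Condition (A2) holds with $V=Y$ and $r_n=\|F_n(z_n')-F_n(z_n'')\|$. $\square$

For $F_n(x,u)=F(x,u)=u-x$, Definition 2.1 describes the approximate weak minima and approximate minima of a set. Corollary 4.1 then gives [5, Proposition 3.1(i)], on which the original proof relied. With $\delta=0$ it gives the stability of weak minima [5, Corollary 3.1].

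Finally, we recover [5, Corollary 4.2] without its range condition or its uniform lower bound on the operators.

**Corollary 4.2.** *Let $X$ be a Banach space, let $A_n\xrightarrow{P-K}A$, and let $T_n,T:X\times X\to Y$ be continuous linear operators satisfying (2), with $T_n\to T$ pointwise. If $\delta\ge0$ and each $a_n$ is a $(\delta,k^0)$ solution of $\mathrm{WVEP}(T_n,A_n,Q)$, then every cluster point of $(a_n)$ satisfies (i) and (ii) of Theorem 3.1 with $F=T$.*

**Proof.** By the Banach–Steinhaus theorem, a pointwise bounded family of continuous linear operators on a Banach space is bounded in norm. Thus $M=\sup_n\|T_n\|<\infty$. If $z_n\to z$, then

$$
\|T_nz_n-Tz\|\le M\|z_n-z\|+\|T_nz-Tz\|\to0,
$$

and Corollary 4.1 applies. $\square$
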